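\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bG}{\mathbf{G}}

\begin{document}
\title{Data Exchange with Unreliable Clients:\\ The Exact Trade-off among Transmissions, Secrecy and Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A group of $N$ clients with correlated data communicate over a public broadcast channel. An adversary with no access to the data hears every transmission. She may erase the transmissions of an unknown set of at most $M\le N-2$ clients, at receivers of her choice. The reliable clients must recover one another's data and agree on a secret key. For every finite-alphabet memoryless source and every number $t$ of rounds, we determine all achievable pairs of a transmission schedule and a key rate. The schedule is fixed in advance, and error and leakage vanish as the block length grows. The key capacity is the smaller of two quantities: the Csisz\'ar--Narayan capacity of the worst set of $N-M$ clients, and the G\'acs--K\"orner common information of all sets of $\min\{N,N-M-1+t\}$ clients. Thus $M+1$ rounds always attain the first quantity, whereas for a source of full support $M$ rounds give key rate zero. Whenever the first quantity is positive, the whole region is unchanged if the adversary may forge transmissions as well as erase them. For $K$ randomly distributed packets we obtain closed forms as $K\to\infty$, and the largest key costs only $o(K)$ additional transmissions.
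\end{abstract}

\section{Introduction}
In cooperative data exchange~\cite{ESS}, clients that hold parts of a file broadcast coded packets until all of them know the whole file. Heidarzadeh and Sprintson~\cite{HS} studied this problem when an unknown set of $M$ clients is unreliable, in the sense that their transmissions may be erased arbitrarily. Their goal is \emph{robust recovery}: every reliable client must learn the data of all other reliable clients.

When all clients are reliable, data exchange solves a second problem at no extra cost. The part of the data that an optimal exchange leaves hidden from an eavesdropper is a secret key of the largest possible size~\cite{CN}. Unreliable clients break this connection in two ways. First, robust recovery needs redundant transmissions, and the eavesdropper hears even those that are erased. With independent random coding she may learn the entire file. Second, an erasure may affect some receivers and not others. The clients then end up with different data, and they must agree on which data to turn into a key.

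This paper determines the exact effect of both obstacles. The first one does not reduce the key capacity, although it can increase the number of transmissions. The second one does reduce it, by an amount that depends on the number of rounds.

\subsection{Related Work}
The work~\cite{HS} gives a linear program (LP) for robust recovery. For randomly distributed packets it solves the LP exactly for $M=1$, and to first order for all $M$. Error correction in data exchange was studied in~\cite{Song}, and distributed source coding with Byzantine sensors and one decoder in~\cite{KT}. These works do not consider secrecy.

For reliable clients, Csisz\'ar and Narayan~\cite{CN} found the secret key capacity, and Chan and Zheng~\cite{CZ} showed that it equals a minimum over partitions. Keys from packets are studied in~\cite{CW,CH}, weakly secure exchange in~\cite{YSZ}, and unknown source distributions in~\cite{TW}. Trade-offs between rounds and communication for two reliable parties appear in~\cite{GS}. Active adversaries were treated for two parties by Maurer and Wolf~\cite{MW} and, without secrecy, in~\cite{CCG}. Key distribution over networks with node errors is treated in~\cite{SL}. We know of no earlier capacity theorem for multiterminal key agreement with unreliable clients and a given number of rounds.

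Our proofs use several known ideas. The chain of indistinguishable executions and the flooding procedure come from the theory of consensus~\cite{FL,DS}; see~\cite{CMS} for randomized protocols. That redundant inputs or early failures can save rounds is known from~\cite{MRR,DM}. We combine these ideas with the common information of G\'acs and K\"orner~\cite{GK} and the spectral method of Witsenhausen~\cite{Wit}. To align the redundant transmissions, each client discards the order of its data blocks. This device is related to key agreement from anonymity~\cite{IKOS} and to database alignment~\cite{CMK}. The resulting estimate (Lemma~\ref{lem:shuffle}) is an entropy counterpart of Lov\'asz's generic hyperplane section~\cite{Lov}. We prove it as a tool and do not claim it as a contribution. Our authentication step must resist related-key attacks, as in~\cite{CDFPW}.

\subsection{Our Contributions}
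For every finite memoryless source, every $M\le N-2$ and every $t\ge1$, we find the capacity region of robust recovery with a secret key in $t$ rounds (Theorem~\ref{thm:main}). At key rate zero it reduces to the LP of~\cite{HS}. At $M=0$ its largest key rate is the capacity of~\cite{CN}.

The region shows exactly what each round is worth. For packets, a key generated in $t$ rounds can be as large as the number of packets with at least $M+2-t$ holders, up to the capacity of the worst set of $N-M$ clients, and no larger. One round carries all the data. The remaining rounds carry a vanishing rate.

If every set of $N-M$ clients has positive key capacity, forging is no more harmful than erasing (Theorem~\ref{thm:forge}). This needs no pre-shared keys, no additional round and no honest majority. Finally, we evaluate the region for the random packet distribution of~\cite{HS} (Theorem~\ref{thm:random}).

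Our results are asymptotic in the block length, and we make no claim of computational efficiency. The adversary controls the outgoing links of the unreliable clients but does not see their data. This restriction is needed, since a client that shares everything with her could simply follow the protocol and hand her the key.

\section{Problem Setup and Definitions}
Let $[N]=\{1,\dots,N\}$ be the set of clients, and let $0\le M\le N-2$. Let $X_1,\dots,X_N$ be random variables on finite alphabets with a known joint distribution. Client $i$ observes the $i$th component $X_i^n$ of $n$ independent copies. We write $X_B=(X_i)_{i\in B}$, $h(B)=H(X_B)$ and $r(A)=\sum_{i\in A}r_i$. Logarithms are to base $2$.

In a \emph{packet instance} there are $K$ packets, each made of $n$ independent uniform bits, and each client holds some of them. Then $h(B)$ is the number of packets held within $B$, and all rates are measured in packets.

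A protocol has $t$ synchronous rounds. In each round every client broadcasts a string of prescribed length. The string is a function of the client's data, its finite-valued private randomness $U_i$, and what it received in earlier rounds.

The adversary sees every broadcast before it is delivered. She may use private randomness, independent of everything else. She may tamper with the broadcasts of at most $M$ clients, chosen adaptively. These clients form the set $\I$ of \emph{unreliable} clients, and they keep following the protocol. An \emph{erasing} adversary may replace any of their broadcasts by an erasure symbol at any set of receivers. A \emph{forging} adversary may also replace them by arbitrary strings, differently at different receivers.

At the end each client outputs estimates of $X_1^n,\dots,X_N^n$ and a key of $k_n$ bits. Let $W$ be the key of the first reliable client. Let $V$ be the adversary's view, which consists of her randomness and all broadcasts, including the erased ones.

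\begin{definition}
A pair $(r,R)$ with $r_1,\dots,r_N,R\ge0$ is \emph{$t$-achievable} if there are $t$-round protocols in which client $i$ sends at most $nr_i+o(n)$ bits in total, $k_n/n\to R$, and the following hold as $n\to\infty$, uniformly over adversaries.
\begin{itemize}
\item[(i)] With probability tending to $1$, every reliable client recovers $X_i^n$ for every reliable $i$.
\item[(ii)] With probability tending to $1$, every reliable client outputs $W$.
\item[(iii)] The total variation distance between $(W,V)$ and $(W',V)$ tends to $0$, where $W'$ is uniform and independent of $V$.
\end{itemize}
The \emph{$t$-round key capacity} is the supremum of $R$ over $t$-achievable pairs.
\end{definition}

\begin{definition}
For $0\le d\le M$, the \emph{common part} $Z_d$ is the maximal function of $X_{[N]}$ that is almost surely a function of $X_{[N]\setminus\I}$ for every set $\I$ of size $d$. Maximal means that every other such function is a function of $Z_d$. In particular, $Z_0=X_{[N]}$.
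\end{definition}

Throughout the paper we set
\begin{equation}\label{eq:C}
d=\max\{M+1-t,\,0\},\qquad
C=\min_{|S|=N-M}\ \min_{\mathcal P}\ \frac{\sum_{B\in\mathcal P}h(B)-h(S)}{|\mathcal P|-1},
\end{equation}
where $\mathcal P$ ranges over the partitions of $S$ into at least two nonempty blocks. The inner minimum is the key capacity of $S$ on its own~\cite{CN,CZ}. Taking $\mathcal P=\{\{i\},S\setminus\{i\}\}$ shows that
\begin{equation}\label{eq:Chi}
C\le H(X_i)\quad\text{for every } i.
\end{equation}

\section{Main Results}
\begin{theorem}[Capacity Region]\label{thm:main}
A pair $(r,R)$ is $t$-achievable against erasing adversaries if and only if
\begin{equation}\label{eq:rounds}
R\le H(Z_d)
\end{equation}
and
\begin{equation}\label{eq:cuts}
r\Bigl(S\setminus\bigcup_{a=1}^pB_a\Bigr)\ \ge\ h(S)-\sum_{a=1}^p h(B_a)+(p-1)R
\end{equation}
for every set $S$ of $N-M$ clients, every $p\ge1$, and all disjoint nonempty sets $B_1,\dots,B_p\subseteq S$.
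\end{theorem}
The proof is given in Sections~\ref{sec:nec} and~\ref{sec:suf}.

\begin{theorem}[Forged Transmissions]\label{thm:forge}
If $C>0$, then the same pairs are $t$-achievable against forging adversaries.
\end{theorem}
The proof is given in Section~\ref{sec:forge}.

The constraints~\eqref{eq:cuts} with $p=1$ are those of the LP in~\cite{HS}. When $R=0$ they imply the others, by subadditivity of $h$. The constraints in which $B_1,\dots,B_p$ partition $S$ say exactly that $R\le C$.

The remaining constraints are the price of secrecy, which can be positive. For example, let $N=5$ and $M=2$. Let clients $1$ and $2$ hold two different packets, one each, and let clients $3,4,5$ hold both. For every $t$ the region is given by $R\le1$, together with $r_i\ge R$ and $r_i+r_j\ge1$ for $i\in\{3,4,5\}$ and $j\ne i$. The minimum number of transmissions is therefore $2+\max\{R,\frac12\}$.

\begin{corollary}[Key Rate versus Rounds]\label{cor}
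Against either kind of adversary, the $t$-round key capacity is
\[
\min\{C,\ H(Z_d)\},
\]
whether or not robust recovery is required. In particular:
\begin{itemize}
\item[(i)] It equals $C$ whenever $t\ge M+1$.
\item[(ii)] It is zero if $t\le M$ and every point of the product alphabet has positive probability.
\item[(iii)] For a packet instance, $H(Z_d)$ is the number of packets held by more than $d$ clients.
\end{itemize}
\end{corollary}

In the \emph{random packet distribution} of~\cite{HS}, the sets of holders of the $K$ packets are independent. Each client holds a given packet independently with probability $\alpha$, conditioned on the packet having at least one holder.

\begin{theorem}[Random Packet Distribution]\label{thm:random}
Fix $N$, $M$, $t$ and $0<\alpha<1$. Put $\beta=1-\alpha$, $P=N-M-1$, and
\[
\rho=\frac{\beta-\beta^{P+1}}{P(1-\beta^N)},\qquad
\kappa=\frac{(P+1)\alpha-1+\beta^{P+1}}{P(1-\beta^N)},\qquad
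\gamma=\frac{\sum_{j>d}\binom Nj\alpha^j\beta^{N-j}}{1-\beta^N}.
\]
For every $\epsilon>0$, the following hold with probability tending to $1$ as $K\to\infty$, against either kind of adversary. The $t$-round key capacity is within $\epsilon K$ of $K\min\{\kappa,\gamma\}$. For every key rate from zero up to the capacity, the minimum of $\sum_ir_i$ is within $\epsilon K$ of $KN\rho$.
\end{theorem}
The corollary and Theorem~\ref{thm:random} are proved in Section~\ref{sec:rest}.

The value $KN\rho$ is the first-order cost found in~\cite{HS} for erasures without secrecy. Now let $N\to\infty$ (after $K$) with $M/N\to\mu<1$. Then $\kappa\to\alpha$, and $\gamma$ tends to $1$ or $0$ according as the limit of $d/N$ is below or above $\alpha$. Hence one round attains the rate $\kappa$ when $\mu<\alpha$, while $(\mu-\alpha+o(1))N$ rounds are necessary and sufficient when $\mu>\alpha$.

\section{Proofs}
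\subsection{Proof of Theorem~\ref{thm:main}: Necessity}\label{sec:nec}
Write $Y_i=(X_i^n,U_i)$. This subsection uses only erasures that are fixed in advance.

\begin{lemma}\label{lem:cuts}
Every $t$-achievable pair satisfies~\eqref{eq:cuts}. The constraints with $\bigcup_aB_a=S$ hold even if robust recovery is not required.
\end{lemma}
\begin{proof}
Erase every broadcast from outside $S$, and let $A=S\setminus\bigcup_aB_a$. Let $F$ list the broadcasts of $S$ in chronological order. Each entry is a function of its sender's $Y_i$ and the earlier entries. For a prefix $F'$ of $F$, define
\[
\Phi(F')=\sum_{a=1}^pH(Y_{B_a}\mid F')-H(Y_S\mid F').
\]
Appending an entry $f$ changes $\Phi$ by $H(f\mid F')-\sum_aI(f;Y_{B_a}\mid F')$. This is at most $0$ if the sender lies in some $B_a$, and at most the length of $f$ otherwise. Hence
\begin{equation}\label{eq:Phi}
\Phi(F)\le n\Bigl(\sum_ah(B_a)-h(S)+r(A)\Bigr)-H(U_A)+o(n).
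\end{equation}

Let $G=(X_S^n,W)$ if $A\ne\emptyset$, and $G=W$ otherwise. Every client in $S$ recovers $G$ with vanishing error probability. Fano's inequality therefore gives
\[
H(Y_{B_a}\mid F)\ge H(G\mid F)+H(Y_{B_a}\mid G,F)-o(n).
\]
On the other hand,
\[
H(Y_S\mid F)\le H(G\mid F)+\sum_aH(Y_{B_a}\mid G,F)+H(U_A).
\]
Secrecy gives $H(G\mid F)\ge H(W\mid F)\ge nR-o(n)$. Thus $\Phi(F)\ge(p-1)nR-H(U_A)-o(n)$. Comparing with~\eqref{eq:Phi} proves the lemma.
\end{proof}

A \emph{pattern} is a set of triples $(s,i,j)$ with $i\ne j$, each meaning that the round-$s$ broadcast of sender $i$ is erased at $j$. We consider only patterns with at most $M$ senders. Two patterns are \emph{adjacent} if some client is reliable in both and receives the same messages in both, for every value of $Y_{[N]}$. The next lemma is the classical chain argument~\cite{FL,DS} in the form that we need.

\begin{lemma}\label{lem:chain}
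Let $1\le s\le t$ and $|B|+t-s\le M$. Any two patterns that have all their senders in $B$ and coincide before round $s$ are joined by a chain of adjacent patterns.
\end{lemma}
\begin{proof}
We use downward induction on $s$. It suffices to treat patterns that differ in a single triple $(s',i,j)$ with $s'\ge s$. If $s'>s$, apply the statement for $s+1$.

If $s'=s=t$, only client $j$ can notice the difference. Since $N\ge M+2$, there is a client outside $B\cup\{j\}$, so the patterns are adjacent.

If $s'=s<t$, enlarge both patterns by erasing everywhere all broadcasts of $j$ after round $s$. The statement for $s+1$ and $B\cup\{j\}$ joins each pattern to its enlargement. The two enlargements differ only in what $j$ receives in round $s$, and nobody hears from $j$ afterwards. They are therefore adjacent, as witnessed by any client outside $B\cup\{j\}$.
\end{proof}

\begin{lemma}\label{lem:GK}
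Every $t$-achievable pair satisfies~\eqref{eq:rounds}, even if robust recovery is not required.
\end{lemma}
\begin{proof}
If $d=0$, this follows from Lemma~\ref{lem:cuts} and~\eqref{eq:Chi}. So let $d=M+1-t\ge1$.

Run all patterns on the same $Y_{[N]}$, and let $W$ be the key for the empty pattern. By the agreement requirement, the keys for adjacent patterns differ with vanishing probability. Let $|\I|=d$. By Lemma~\ref{lem:chain} with $s=1$, the empty pattern is joined to the pattern that erases everything sent by $\I$. The length of this chain is bounded independently of $n$, because the number of patterns is. Consequently, for every such $\I$, the key $W$ equals a function of $Y_{[N]\setminus\I}$ with probability $1-o(1)$.

Let $f$ be the standard unit vector indexed by $W$. We regard it as a vector-valued function of $Y_{[N]}$, with the norm $\|f\|^2=\E|f|^2$. Conditional expectation given $Y_{[N]\setminus\I}$ is an orthogonal projection $\Pi_\I$, and we have just shown that $\|f-\Pi_\I f\|\to0$. Let $T$ be the product of the $\Pi_\I$ over all sets $\I$ of size $d$, in a fixed order. Telescoping gives $\|f-Tf\|\to0$.

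Let $T_1$ be the corresponding product for one source symbol and no private randomness. The intersection of the ranges of its factors is the space of functions of $Z_d$. Thus $T_1$ fixes this space and preserves its orthogonal complement. A product of orthogonal projections preserves the norm of a vector only if every factor fixes that vector. Since the dimension is finite, $T_1$ has norm $\theta<1$ on the complement.

Every client belongs to some $\I$, so $T$ is the tensor product of $T_1^{\otimes n}$ with averaging over all private randomness. Hence $T$ fixes the functions of $Z_d^n$ and has norm at most $\theta$ on their orthogonal complement, for every $n$. For $g=f-\E[f\mid Z_d^n]$ we obtain
\[
(1-\theta)\|g\|\le\|g-Tg\|=\|f-Tf\|\to0.
\]
Moreover,
\[
\|g\|^2=1-\E\sum_w\Pr(W=w\mid Z_d^n)^2\ \ge\ 1-\E\max_w\Pr(W=w\mid Z_d^n).
\]
So $W$ can be guessed from $Z_d^n$ with vanishing error probability. By Fano's inequality, $nR-o(n)\le H(W)\le nH(Z_d)+o(n)$.
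\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: Sufficiency}\label{sec:suf}
We use two standard results about $b\to\infty$ independent copies of finite-valued random variables.
\begin{itemize}
\item \emph{Random binning}~\cite{SW,CK}. Bin each sequence $A_i^b$ independently and uniformly at random, at rate $\rho_i$. Suppose that $\sum_{i\in J}\rho_i>H(A_J\mid A_{J^c},Y)$ for every nonempty index set $J$. Then all the sequences can be decoded from the bin indices and $Y^b$ with vanishing average error probability.
\item \emph{Privacy amplification}~\cite{RW,CK}. Let $E_b$ be a string of at most $b\sigma$ bits that depends arbitrarily on $(G^b,Y^b)$, and let $0<\tau<H(G\mid Y)-\sigma$. Then there is a function of $G^b$ with $\lfloor b\tau\rfloor$ output bits that is asymptotically uniform and independent of $(Y^b,E_b)$ in total variation.
\end{itemize}

Let $(r,R)$ satisfy~\eqref{eq:rounds} and~\eqref{eq:cuts}. If $R=0$, one round of random binning suffices, by the constraints with $p=1$. So assume $R>0$. We may also assume $t\le M+1$, leaving any further rounds empty. Lemma~\ref{lem:first} provides the first round and a list of candidate keys. Lemma~\ref{lem:agree} uses the other rounds to select one of them.

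For a large integer $\ell$, put $m=\lceil2^{R\ell}\rceil$ and $\nu=m\ell$. A \emph{frame} is a block of $\nu$ source symbols, cut into $m$ \emph{rows} of length $\ell$. Bold letters denote frames. Let $L_i$ be the multiset of rows of $\bX_i$.

Write $Q$ for the probability of a row. A tuple of rows $x_B$ is \emph{typical} if $|-\log Q(x_{B'})-\ell h(B')|\le\delta\ell$ for every nonempty $B'\subseteq B$. Suppose that we form a tuple by taking row $a_i$ from each client $i\in B$. Let $\mathcal P$ be the partition of $B$ according to equality of the indices $a_i$. The tuple's restrictions to different blocks are independent, and there are at most $2^{\ell(h(B)+\delta)}$ typical tuples. Hence
\begin{equation}\label{eq:mixed}
\Pr(\text{the tuple is typical})\le2^{\ell\left(h(B)-\sum_{B'\in\mathcal P}h(B')+(N+1)\delta\right)}.
\end{equation}

\begin{lemma}\label{lem:shuffle}
As $\ell\to\infty$, the following hold.
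\begin{itemize}
\item[(i)] If $G$ is a function of $X_{[N]}$ with $H(G)\ge R$, then $H(\bG\mid L_{[N]})\ge\nu R-o(\nu)$.
\item[(ii)] For nonempty $B$, we have $H(L_B)\ge\nu\min_{\mathcal P}\sum_{B'\in\mathcal P}(h(B')-R)-o(\nu)$, where $\mathcal P$ ranges over all partitions of $B$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Condition on the multiset of the joint rows of all clients, which determines $L_{[N]}$. The order of the rows is then uniform. So $\bG$ is uniform on $m!/\prod_gc_g!$ arrangements, where $c_g$ counts the rows of $\bG$ equal to $g$. Given that a particular row equals $g$, the mean of $c_g$ is at most $1+mQ(g)$. Using $m!\ge(m/e)^m$, $c_g!\le c_g^{c_g}$ and Jensen's inequality, we get
\[
H(\bG\mid L_{[N]})\ge m\bigl(\log(m/e)-\E\log(1+mQ(G^\ell))\bigr).
\]
The variable $\ell^{-1}\log(1+mQ(G^\ell))$ is bounded. It tends to $0$ in probability, by the law of large numbers and $H(G)\ge R$. This proves (i).

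(ii) Let $c$ count the index tuples $(a_i)_{i\in B}$ that give a typical tuple of rows. This number is a function of $L_B$. Put
\[
\xi=h(B)-\min_{\mathcal P}\sum_{B'\in\mathcal P}(h(B')-R).
\]
The trivial partition shows that $\xi\ge R>0$. At most $m^{|\mathcal P|}$ index tuples induce the partition $\mathcal P$. So~\eqref{eq:mixed} gives $\log(1+\E c)\le\ell(\xi+(N+1)\delta)+O(1)$.

Each true row of $\bX_B$ is typical with probability $1-o(1)$, and it is then one of at most $c$ candidates determined by $L_B$. Its entropy given $L_B$ is thus at most $\log(1+\E c)+o(\ell)$. Summing over the rows and letting $\delta\to0$ gives $H(\bX_B\mid L_B)\le\nu\xi+o(\nu)$. Since $H(L_B)=\nu h(B)-H(\bX_B\mid L_B)$, this proves (ii).
\end{proof}

\begin{lemma}\label{lem:first}
There are first-round broadcasts $F_1,\dots,F_N$, where $F_i$ is a function of $X_i^n$ of length at most $nr_i+o(n)$, with the following properties.
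\begin{itemize}
\item[(i)] With probability tending to $1$, simultaneously for all $S$ of size $N-M$ and all $j\in S$, client $j$ decodes $X_S^n$ from $X_j^n$ and $F_S$.
\item[(ii)] For each $G\in\{Z_d,X_1,\dots,X_N\}$ there is a function $W_G$ of $G^n$ that is asymptotically uniform and independent of $F_{[N]}$. All these functions have the same length $nR-o(n)$.
\end{itemize}
\end{lemma}
\begin{proof}
Each listed $G$ has $H(G)\ge R$, by~\eqref{eq:rounds}, \eqref{eq:Chi} and $R\le C$. Let $j\in B\subseteq S$. Lemma~\ref{lem:shuffle} and~\eqref{eq:cuts} give
\begin{align*}
H(\bX_j,L_B)&=H(L_B)+H(\bX_j\mid L_B)\\
&\ge\nu\min_{\mathcal P}\Bigl(\sum_{B'\in\mathcal P}h(B')-(|\mathcal P|-1)R\Bigr)-o(\nu)\\
&\ge\nu\bigl(h(S)-r(S\setminus B)\bigr)-o(\nu).
\end{align*}
Given a small $\eta>0$, we can therefore fix $\ell$ so that, for all such $j$, $B$, $S$ and $G$,
\begin{equation}\label{eq:key}
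H(\bX_S\mid\bX_j,L_B)<\nu\bigl(r(S\setminus B)+\eta\bigr),\qquad H(\bG\mid L_{[N]})>\nu(R-\eta).
\end{equation}

Cut the data into $b=\lfloor n/\nu\rfloor$ frames. The $O(1)$ leftover symbols are independent of the frames and are sent uncoded. Client $i$ sends two random bin indices: one of $L_i^b$, at $\nu(r_i+\eta)$ bits per frame, and one of $\bX_i^b$, at $\nu\eta$ bits per frame.

For nonempty $A\subseteq S\setminus\{j\}$, inequality~\eqref{eq:key} with $B=S\setminus A$ gives $H(L_A\mid L_{S\setminus A},\bX_j)<\nu(r(A)+\eta)$. So client $j$ decodes $L_S^b$ from the first indices. By~\eqref{eq:key} with $B=S$, it then decodes $\bX_S^b$ from the second indices. There are finitely many pairs $(S,j)$, so one fixed choice of binnings works for all of them.

The bin indices of all $N$ clients are determined by $L_{[N]}^b$ and $Nb\nu\eta+O(1)$ further bits. Privacy amplification and~\eqref{eq:key} now give keys $W_G$ of rate $R-(N+2)\eta$. Finally, let $\eta\to0$ slowly with $n$.
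\end{proof}

Let $D_j$ be the set of clients whose first broadcast is erased at $j$. Then $D_j\subseteq\I$ and $j\notin D_j$. For each $i\notin D_j$, some set $S$ of size $N-M$ contains $i$ and $j$ and avoids $D_j$. By Lemma~\ref{lem:first}, client $j$ learns $X_i^n$ for all $i\notin D_j$. This gives robust recovery.

\begin{lemma}\label{lem:agree}
Using $O(1)$ bits in rounds $2,\dots,t$, which depend only on the erasures, the reliable clients can all make the same choice of one of the following kinds.
\begin{itemize}
\item[(a)] They choose $Z_d$, and $|D_j|\le d$ for every reliable $j$.
\item[(b)] They choose $X_i$, and $i\notin D_j$ for every reliable $j$.
\end{itemize}
\end{lemma}
\begin{proof}
For each set $J$ of $d+1=M+2-t$ clients, the clients outside $J$ run the following procedure. All these procedures run in parallel. Client $j\notin J$ starts with the collection $\mathcal T_j^J=\{(j,D_j)\}$. In each of the rounds $2,\dots,t$ it broadcasts the pairs of $\mathcal T_j^J$ that it has not broadcast before. It then adds to $\mathcal T_j^J$ the pairs received in this procedure. We say that $j$ \emph{confirms} $J$ if $j\notin J$ and the final $\mathcal T_j^J$ contains a pair $(k,D_k)$ with $J\subseteq D_k$.

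Suppose that a reliable client confirms $J$. Then $J\subseteq\I$. So all reliable clients take part in the procedure for $J$, we have $t\ge2$, and at most $M-|J|=t-2$ participants are unreliable.

A pair known to a reliable client before round $t$ is broadcast by that client and reaches all participants. A pair that a reliable client first learns in round $t$ has passed through $t-1$ distinct participants, one in each of the rounds $2,\dots,t$. One of them is reliable, so this pair also reaches all participants. Hence all reliable clients end with the same collection $\mathcal T^J$, and it contains the pair of every reliable client.

In particular, all reliable clients confirm the same sets. If they confirm none, they choose $Z_d$. In this case $|D_j|\le d$ for every reliable $j$, since otherwise $j$ would confirm a subset of $D_j$.

Otherwise they take the first confirmed set $J$ in a fixed order. They choose $X_i$ for the least $i$ that lies in none of the sets $D_k$ listed in $\mathcal T^J$. Such an $i$ exists because all these sets are contained in $\I$, and it satisfies (b).
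\end{proof}

Let $G^*$ be the common choice. In case (a), a reliable client knows the data of all but at most $d$ clients, and so it knows $Z_d^n$. In case (b) it knows $X_i^n$. Thus, with probability tending to $1$, all reliable clients output $W_{G^*}$.

The erasures, the later broadcasts and $G^*$ are all determined by $F_{[N]}$ and the adversary's randomness. So each $W_G$ is asymptotically uniform and independent of $V$, and $G^*$ is a function of $V$. The total variation distance for $W_{G^*}$ is at most the sum of the distances for the $N+1$ candidates, which tends to $0$. This completes the proof of Theorem~\ref{thm:main}.

\subsection{Proof of Theorem~\ref{thm:forge}}\label{sec:forge}
Necessity follows from Theorem~\ref{thm:main}. For sufficiency we authenticate the protocol above, so that forged broadcasts can be treated as erased. The difficulty is that two clients need not share any key before the first round. A receiver must therefore derive the sender's authentication key from messages that may themselves be forged.

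Set aside $u^2=o(n)$ source symbols, where $u=\lceil n^{1/3}\rceil$, and cut them into $u$ \emph{auxiliary rows} of length $u$. The erasure protocol runs on the other symbols. Let $\Lambda_i$ be the sorted list of client $i$'s auxiliary rows. Let $\pi_i$ be the permutation that sends each row index to its position in $\Lambda_i$.

Use typicality with $\ell=u$ and a fixed $0<\delta<C/(N+1)$. Let $\mathcal G$ be the event that each client's auxiliary rows are distinct and that, for every $S$ of size $N-M$, the typical tuples formed from the lists $\Lambda_S$ are exactly the $u$ true joint rows.

A true joint row is atypical with probability $2^{-\Omega(u)}$, by the Chernoff bound. Each of the at most $u^N$ mixed tuples is typical with probability $2^{-\Omega(u)}$, by~\eqref{eq:mixed} and~\eqref{eq:C}. Two rows of one client coincide with probability $2^{-\Omega(u)}$, by~\eqref{eq:Chi}. Thus $\Pr(\mathcal G)\to1$.

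The event $\mathcal G$ depends only on the multiset $\mathcal L$ of joint auxiliary rows. Given $\mathcal L$ in $\mathcal G$, we have $\pi_i=\sigma_i\pi$, where $\pi$ is a uniform permutation and each $\sigma_i$ is determined by $\mathcal L$.

A \emph{label} is a triple consisting of a sender, a round and a message of the prescribed length. There are $2^{O(n)}$ labels. Put $\lambda=\lceil\log n\rceil$.

\begin{lemma}\label{lem:tag}
For large $n$ there is a map $\varphi$ from pairs (permutation, label) to $\{0,1\}^\lambda$ with the following property. For all $q\le Nt+1$, all distinct labels $y_1,\dots,y_q$, all permutations $\tau_1,\dots,\tau_q$ and all values $z_1,\dots,z_q$, a uniform $\pi$ satisfies
\[
\Pr\bigl(\varphi(\tau_k\pi,y_k)=z_k\text{ for all }k\bigr)\le2\cdot2^{-\lambda q}.
\]
\end{lemma}
\begin{proof}
Choose $\varphi$ uniformly at random. The pairs $(\tau_k\pi,y_k)$ are all distinct as $k$ and $\pi$ vary. So the number of $\pi$ that satisfy the $q$ equations is binomial with mean $u!\,2^{-\lambda q}$. It exceeds twice its mean with probability at most $\exp(-u!\,2^{-\lambda q}/3)$. There are $2^{O(n)}$ choices of labels, permutations and values, and $u!$ grows faster than every power of $n$. A union bound finishes the proof.
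\end{proof}

The map $\varphi$ is fixed and public. Client $i$ includes $\Lambda_i$ in its first message. To its round-$s$ message $x$ it appends the \emph{tag} $\varphi(\pi_i,(i,s,x))$. These additions take $o(n)$ bits.

After the first round, client $j$ tests every set $S\ni j$ of size $N-M$. It uses its own list and the lists received from $S\setminus\{j\}$. The set passes if the following hold.
\begin{itemize}
\item All broadcasts from $S\setminus\{j\}$ have arrived and have the prescribed length.
\item The typical tuples formed from the lists use each position of each list exactly once. They then define permutations $\tau_i$ from the positions of $\Lambda_j$ to those of the list received from $i$.
\item For every $i\in S\setminus\{j\}$, the received tag is correct for the received message under $\hat\pi_i=\tau_i\pi_j$.
\end{itemize}
Client $j$ accepts the first message of $i$ if $i$ lies in a set that passes, and it keeps $\hat\pi_i$ from the first such set. It accepts a later message of $i$ if it accepted the first one and the tag is correct under $\hat\pi_i$. Every message that is not accepted is treated as erased.

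We compare this with an \emph{ideal execution}. There, a broadcast is accepted exactly when both it and the first broadcast of the same sender have arrived unchanged, tags included. The ideal execution is a run of the erasure protocol against an erasing adversary. Indeed, the auxiliary rows are independent of the remaining data, so she can generate them and the tags herself.

\begin{lemma}\label{lem:ideal}
With probability tending to $1$, uniformly over adversaries, the real and ideal executions coincide and $\hat\pi_i=\pi_i$ for all accepted senders.
\end{lemma}
\begin{proof}
Assume $\mathcal G$. Call it a \emph{forgery} if, in the ideal execution, a message different from the one sent has a correct tag in one of the above checks. For rounds after the first, the check is made with $\pi_i$.

Suppose that there is no forgery. A set $S$ with an altered message then fails the first-round test. If no message in $S$ is altered, then $\hat\pi_i=\pi_i$ throughout $S$, and $S$ passes exactly when no tag is altered. At least $N-M$ first broadcasts reach $j$ unchanged, counting its own, so each of them lies in a set that passes. Thus the first round agrees with the ideal execution. The later rounds agree by induction.

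It remains to bound the probability of a forgery. Fix the non-auxiliary data, the multiset $\mathcal L$ and the adversary's randomness, so that only $\pi$ is random. Fix one check, made in round $s$.

In the ideal execution, the vector $z$ of the $Ns$ true tags of rounds $1,\dots,s$ determines everything sent and received in these rounds. In particular, it determines the labels of the true tags, the label and tag being checked, and a permutation $\tau$ such that the check uses $\tau\pi$. Here $\tau=\tau_i\sigma_j$ in the first round and $\tau=\sigma_i$ later.

If the checked message was altered, its label differs from all the true labels. By Lemma~\ref{lem:tag}, the probability that the true tags equal $z$ and the check succeeds is then at most $2\cdot2^{-\lambda(Ns+1)}$. Summing over the $2^{\lambda Ns}$ values of $z$ gives at most $2/n$. The number of checks is bounded independently of $n$, and the lemma follows.
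\end{proof}

The real execution therefore inherits recovery, agreement and secrecy from the erasure protocol. The auxiliary symbols of an accepted client $i$ are recovered from $\Lambda_i$ and $\pi_i$. This proves Theorem~\ref{thm:forge}.

\subsection{Proofs of Corollary~\ref{cor} and Theorem~\ref{thm:random}}\label{sec:rest}
\begin{proof}[Proof of Corollary~\ref{cor}]
For large $r_i$, the constraints of Theorem~\ref{thm:main} reduce to $R\le C$ and $R\le H(Z_d)$. Lemmas~\ref{lem:cuts} and~\ref{lem:GK} prove these two bounds without using robust recovery. For forging adversaries, apply Theorem~\ref{thm:forge} if $C>0$. If $C=0$, the capacity is zero in both models.

Part (i) follows from~\eqref{eq:Chi}. In part (ii) we have $d\ge1$, so $Z_d$ is a function on the full product alphabet that depends on no coordinate. It is therefore constant. In part (iii), a packet with more than $d$ holders is known outside every set of $d$ clients. Any other packet is unknown outside some such set, so $Z_d$ does not depend on it.
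\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Let $g(b)=(1-\beta^b)/(1-\beta^N)$ and $\Delta=\max_B|h(B)-Kg(|B|)|$. By the law of large numbers, $\Delta/K\to0$ and $H(Z_d)/K\to\gamma$ in probability. The constants in $O(\Delta)$ below depend only on $N$.

We have $g(1)=\kappa+\rho$ and $g(P+1)=\kappa+(P+1)\rho$. Since $g$ is strictly concave and $g(0)=0$, it follows that $\kappa>0$ and that $g(b)\ge\kappa+b\rho$ for $1\le b\le P+1$. For $S,B_1,\dots,B_p$ as in~\eqref{eq:cuts} and $A=S\setminus\bigcup_aB_a$, this gives
\begin{equation}\label{eq:concave}
h(S)-\sum_ah(B_a)+(p-1)K\kappa\le|A|K\rho+O(\Delta).
\end{equation}
Taking $A=\emptyset$ shows that $C\ge K\kappa-O(\Delta)$. The partition into singletons shows that $C\le K\kappa+O(\Delta)$. Corollary~\ref{cor} now gives the stated capacity. Moreover $C>0$ with probability tending to $1$, so Theorem~\ref{thm:forge} applies.

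Let $R$ be at most the capacity. Then~\eqref{eq:rounds} and the constraints~\eqref{eq:cuts} with $A=\emptyset$ hold. By~\eqref{eq:concave} and $R\le K\kappa+O(\Delta)$, a schedule with $r_i=K\rho+O(\Delta)$ satisfies all the other constraints.

Conversely, the constraints with $p=1$ and $|B_1|=1$ give $r(A)\ge PK\rho-2\Delta$ for every set $A$ of $P$ clients. Averaging over these sets yields $\sum_ir_i\ge KN\rho-O(\Delta)$.
\end{proof}

\end{document}
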